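\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\qed}{\hfill\rule{1.2mm}{2.8mm}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rmin}{\underline{R}}
\newcommand{\Rmax}{\overline{R}}
\newcommand{\Dbar}{\overline{D}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Stable Scheduling and Residual Work in Heterogeneous Wireless Networks with Unknown Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A heterogeneous wireless network (HetNet) shares time between a macro cell and several pico cells, and chooses which layer serves each download. Hanly, Liu and Whiting showed that Poisson traffic can be supported, by a scheduler tuned to that traffic, if the value $\tau^*$ of a continuous linear program (LP) is below 1, and cannot be supported if $\tau^*>1$. In this paper we give one scheduler for their model (bounded files, fixed location dependent rates) which looks only at the files now present. We study its residual work, the least time in which those files could be cleared. On every arrival sequence this stays bounded whenever it does so under some clairvoyant schedule, with no spare capacity required. If some schedule has delays at most $F$, the bound is $3F$ plus three maximal file transmission times, for any number of cells. The capacity theorem follows, along with a version for stationary ergodic traffic. For Poisson traffic and a nondegenerate LP with at least two bottleneck picos, we show that the least mean residual work is that of a single M/G/1 queue plus $\Theta(\log(1/(1-\tau^*)))$ as $\tau^*\uparrow1$. The same scheduler attains this, and the lower bound holds even for clairvoyant schedules.
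\end{abstract}

\section{Introduction}

In a HetNet, low power pico base stations (BSs) are placed inside a macro cell. The picos can transmit together, but only while the macro BS is silent. The network therefore has two controls: the division of time between the layers, and the association of each mobile with the macro BS or with its local pico.

Hanly, Liu and Whiting \cite{HLW} determined the capacity of the down link under these controls, building on the static analysis in \cite{BHW}; see also \cite{BBGKW}. Files arrive as a Poisson stream over a continuum of locations, and their density defines a continuous LP with value $\tau^*$. If $\tau^*>1$, work builds up linearly under every schedule. If $\tau^*<1$, the mean number of mobiles is kept bounded by a static scheduler whose time shares and association thresholds are read off from the LP. That scheduler must be told the traffic density. The gains available from adaptive scheduling were left open in \cite{HLW}.

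Several lines of work bear on this question. Serving traffic in batches is a known way to obtain stability without knowing the arrival rates \cite{AB}, and other models with a continuum of job types are stabilized in \cite{BBL,YKG}. Batching also gives worst case delay guarantees on unrelated machines, with a factor $2/\eps$ when the scheduler has extra speed $\eps$ \cite{Anand}. These arguments need spare capacity. Results on adversarial or critically loaded wireless networks, positive and negative, appear in \cite{AJS,AZ} for a fixed finite set of queues. Near capacity, resource pooling allows a network with finitely many job classes to match a single server to first order, in workload \cite{HL,Stolyar} and, under further assumptions, in mean response time \cite{XSRG}. In a HetNet with continuously distributed rates, however, no class of positive probability is shared between two BSs at the LP optimum, and each adjustment of the thresholds wastes some capacity.

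We show that one simple rule, the \emph{midpoint scheduler}, strengthens the theorem of \cite{HLW} in three ways. The rule sees the lengths and rates of the files present, and has no parameters.

First, it is stable on every arrival sequence on which any schedule is, in the sense of bounded backlog. Its residual work is at most three times the peak outstanding transmission time of any clairvoyant schedule, plus a constant (Theorem~\ref{thm_path}). Second, it achieves the capacity region for all Poisson traffic at once, and its residual work is stochastically bounded for all stationary ergodic traffic with $\tau^*<1$ (Theorem~\ref{thm_cap}). Third, for Poisson traffic satisfying two nondegeneracy conditions, its mean residual work is
\[
\frac{\sigma^2}{2(1-\tau^*)}+\Theta\Big(\log\frac1{1-\tau^*}\Big),
\]
with $\sigma^2$ explicit, and no schedule improves either the first term or the order of the second (Theorem~\ref{thm_ht}). The static scheduler loses a constant factor in the first term. A similar logarithm is known for the regret of finite horizon allocation problems with continuous valuations \cite{Lueker,Bray}. We know of no earlier form of Theorem~\ref{thm_path} or Theorem~\ref{thm_ht}.

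All our results are for the main model of \cite{HLW}, in which files are bounded and rates do not depend on which picos are active. The optimality statements concern residual work and not delay.

Section~\ref{sec_model} gives the model, the dual of the LP and the scheduler. Section~\ref{sec_cap} proves the capacity results, and shows that Theorem~\ref{thm_path} has no analogue for the delays of individual files. Section~\ref{sec_ht} treats operation near capacity, and Section~\ref{sec_conc} concludes.

\section{Model and Preliminaries}
\label{sec_model}

\subsection{Model}

There is one macro BS and there are $L\ge1$ pico BSs, with disjoint coverage regions $C_1,\dots,C_L$. The rest of the macro cell is $C_0$. At any instant either the macro BS transmits or the picos transmit in parallel. Time may be divided arbitrarily finely between layers and between files.

File $j$ arrives at time $a_j\ge0$ in region $C_{\ell_j}$. Its length lies in $(0,\Dbar]$, and its rates are fixed by its location and lie in $[\Rmin,\Rmax]$, where $\Rmin>0$. Let $m_j$ be the time the macro BS would take to send the whole file. If $\ell_j\ge1$, let $w_j$ be the time its pico would take, so that $\rho_j\doteq m_j/w_j$ is the ratio of its pico rate to its macro rate. We call $(\ell_j,m_j,w_j)$ the \emph{type} of the file. Both times are at most
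\[
b\doteq\Dbar/\Rmin .
\]
The network starts empty, and finitely many files arrive in any bounded interval. A schedule may split a file between the layers. It may also use knowledge of future arrivals, unless it is called causal.

Under schedule $\pi$, let $N^\pi(t)$ and $Q^\pi(t)$ be the numbers of files and of bits present at time $t$. The \emph{residual work} $H^\pi(t)$ is the least time in which those bits could be sent. Thus
\begin{equation}
Q^\pi/(L\Rmax)\le H^\pi\le Q^\pi/\Rmin\le bN^\pi .
\label{eqn_equiv}
\end{equation}

By \emph{stationary traffic} we mean a simple stationary ergodic point process of finite rate $\lambda>0$, marked by types and admitted from time 0. \emph{Poisson traffic} has Poisson arrivals and i.i.d.\ types. As in \cite{HLW}, the network is then called stable if $\sup_t\E N^\pi(t)<\infty$. We write $c,C$ for positive constants which may depend on the network and the type distribution, but not on $\lambda$ or $t$.

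\subsection{The Linear Program and its Prices}

For stationary traffic let $(\ell,m,w)$ be a typical type. The continuous LP chooses the fraction $x\in[0,1]$ of each type to be sent by its pico, with $x=0$ in $C_0$:
\[
\tau^*\doteq\min\big\{f+\lambda\E[(1-x)m]\ :\ \lambda\E[xw;\,\ell=k]\le f,\ k=1,\dots,L\big\}.
\]
When lengths are independent of locations this is the LP of \cite{HLW}.

Let $\PP\doteq\{p\in\R_+^L:\sum_\ell p_\ell=1\}$. We price macro time at 1 and the time of pico $\ell$ at $p_\ell$. The \emph{cost} of file $j$ is then
\[
c_j(p)\doteq w_j\min(\rho_j,p_{\ell_j})\quad\text{if }\ell_j\ge1,\qquad c_j(p)\doteq m_j\quad\text{if }\ell_j=0 .
\]
Let $K^\pi_t(p)$ be the total cost of the files present at time $t$, counting partly sent files pro rata. Macro transmission removes cost at rate at most 1, and pico transmission at rate at most $\sum_\ell p_\ell=1$. Hence $H^\pi(t)\ge K^\pi_t(p)$, and for $s\le t$,
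\begin{equation}
K^\pi_t(p)\ge K^\pi_s(p)+\sum_{s<a_j\le t}c_j(p)-(t-s).
\label{eqn_weak}
\end{equation}

Call $z\in\R^L$ a \emph{cover} of file $j$ if $p\cdot z\ge c_j(p)$ for all $p\in\PP$. Let $\one$ be the all ones vector and $e_\ell$ the unit vectors, with $e_0=0$. If a file is sent using macro time $y$ and pico time $x$, then $y\one+xe_{\ell_j}$ is a cover of it, and so is any larger vector. Let $g(p)$ be the mean cost of a typical file, and let $p^*$ maximize $g$ over $\PP$.

\begin{lemma}
\label{lem_dual}
(i) Let $q\ge0$, and let $r_1,\dots,r_L:[0,\infty)\to[0,1]$ be nonincreasing and right continuous, with bounded support. Put
\begin{equation}
W(p)\doteq q+\sum_\ell\int_0^\infty\min(r_\ell(x),p_\ell)\,dx .
\label{eqn_W}
\end{equation}
If $u\in\R^L$ and $\min_\ell u_\ell=0$, then
\begin{equation}
\max_{p\in\PP}\,[W(p)-p\cdot u]=\min_{f\ge0}G(f),\qquad
G(f)\doteq f+q+\sum_\ell\int_{f+u_\ell}^\infty r_\ell(x)\,dx .
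\label{eqn_G}
\end{equation}
(ii) The least time to clear a finite set $I$ of files is $H_I=\max_{p\in\PP}\sum_{j\in I}c_j(p)$. There are covers $z_j^I\in[0,2b]^L$, depending only on the types in $I$, with $\sum_{j\in I}z^I_j=H_I\one$.

(iii) $\tau^*=\lambda g(p^*)$, and each type can be given a cover $z\in[0,2b]^L$ so that $\lambda\E z=\tau^*\one$.
\end{lemma}
{\bf Proof}: See Appendix~\ref{app_dual}.

This is the dual form of the rate ratio rule of \cite{BHW,HLW}, with $p^*_\ell$ as the threshold of pico $\ell$.

\subsection{The Midpoint Scheduler}

Files from $C_0$ join a first come first served macro queue, whose remaining transmission time is $q$. A file from $C_\ell$, $\ell\ge1$, joins line $\ell$. It waits there until it is either \emph{committed} to pico $\ell$ or moved to the macro queue. Each line has at most one committed file, which stands first. The waiting files follow in decreasing order of rate ratio.

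Lay line $\ell$ out along an interval $[0,n_\ell)$, giving each file a half open interval whose length is its remaining pico time. Set $r_\ell(x)=1$ on the committed file, $r_\ell(x)=\min(1,\rho_j)$ on waiting file $j$, and $r_\ell(x)=0$ for $x\ge n_\ell$. Let $n\doteq\max_\ell n_\ell$. After each arrival or departure, unless the network is empty, the scheduler acts as follows.

\begin{enumerate}
\item If $q>0$, the macro BS transmits.
\item If $q=0$ and $\sum_\ell r_\ell(n/2)\ge1$, the first file of every nonempty line is committed, and the picos transmit these files.
\item If $q=0$ and $\sum_\ell r_\ell(n/2)<1$, the last file of a longest line moves to the macro queue, and the macro BS transmits.
\end{enumerate}

The test is the edge condition of \cite{HLW}, evaluated halfway along the longest line. In case 3 we have $r_\ell<1$ on the last file, so it is a waiting file with $\rho_j<1$. Each file is therefore sent by just one BS. From now on $H,Q,N$ without superscript refer to this scheduler.

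We work in continuous time. In \cite{HLW} a file becomes available at the slot boundary after its arrival. The midpoint scheduler can be run in that model, since its actions throughout a slot can be computed at the start of the slot. Replacing $a_j$ by the time of availability adds at most one slot length to the bound in Lemma~\ref{lem_path} below, and so to each upper bound on $H$. The lower bounds of Section~\ref{sec_ht} hold for all schedules, slotted or not.

\section{Capacity Results}
\label{sec_cap}

\subsection{The Achievability Result}

For a schedule $\pi$, consider the files present at time $s$. Let $B^\pi(s)$ be the macro time which $\pi$ will still spend on them, plus the largest time which any one pico will still spend on them.

\begin{theorem}
\label{thm_path}
Fix any arrival sequence and any $t\ge0$. For every schedule $\pi$ which eventually delivers the files arriving by time $t$,
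\[
H(t)\le3\sup_{s\le t}B^\pi(s)+3b .
\]
In particular, if some schedule has all delays at most $F$, then $H(t)\le3F+3b$. Also, for every schedule $\pi$,
\[
Q(t)\le 3L(\Rmax/\Rmin)\Big(\sup_{s\le t}Q^\pi(s)+\Dbar\Big).
\]
\end{theorem}

The idea is that uneven future demand on the picos moves the best dividing point in each line, but only by the size of the imbalance. If the longest line is more than twice that size, the midpoint test finds an action which is correct whatever the direction of the imbalance. This leads to a bound resembling Loynes' formula for a single queue \cite{Loynes}. For $Z\in\R^L$, with maxima and minima taken over coordinates, define
\[
\osc Z\doteq\max Z-\min Z,\qquad \phi(Z)\doteq\max Z+2\osc Z=3\max Z-2\min Z .
\]
Note that $\phi(Z+x\one)=\phi(Z)+x$. Let $W_t$ be the function \eqref{eqn_W} formed from the scheduler's state at time $t$, and let $h(t)\doteq\max_{p\in\PP}W_t(p)$. Since $W_t\ge K_t$, Lemma~\ref{lem_dual}(ii) gives $H(t)\le h(t)$.

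\begin{lemma}
\label{lem_path}
Let files $1,\dots,k$ be those arriving by time $t$, in order of arrival, and set $a_{k+1}\doteq t$. Let $Z_1,\dots,Z_{k+1}\in\R^L$ be such that $Z_{k+1}\ge0$ and $Z_j-Z_{j+1}$ is a cover of file $j$ for each $j\le k$. Then
\[
h(t)\le3b+\max_{1\le i\le k+1}\big[\phi(Z_i)-(t-a_i)\big].
\]
\end{lemma}
{\bf Proof}\\
A \emph{step} consists of a decision and the transmission which follows it, up to the next arrival, the next departure or time $t$. Idle periods are also steps, including the one before the first arrival. Simultaneous arrivals are admitted one by one between steps. At any moment let $i$ be the index of the next file to be admitted, and put
\[
\Phi\doteq\max_{p\in\PP}\,[W(p)+p\cdot Z_i].
\]
Admitting file $i$ adds $c_i(p)$ to $W(p)$ and replaces $Z_i$ by $Z_{i+1}$, so it does not increase $\Phi$. At time $t$ we have $\Phi\ge h(t)$.

Call a step \emph{regular} if at its start either $q>0$ or $n\ge2\osc Z_i+2b$. We claim that a regular step of duration $d$ reduces $\Phi$ by at least $d$. This is clear in case 1. For the other cases put $u=(\max Z_i)\one-Z_i$, so that $0\le u_\ell\le\osc Z_i$. By \eqref{eqn_G}, $\Phi=\max Z_i+\min G$. The function $G$ is convex, with right derivative $1-\sum_\ell r_\ell(f+u_\ell)$.

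In case 2 this derivative is nonpositive for $f\le n/2-\osc Z_i$, so $G$ has a minimizer $f\ge b$. Committing files changes the $r_\ell$ only on $[0,b)$, which leaves $G(f)$ unchanged. Transmission lasts $d\le b$ and replaces each $r_\ell(x)$ by $r_\ell(x+d)$. The new function $G$ therefore takes at $f-d$ the old value $G(f)-d$.

In case 3 the derivative is positive for $f\ge n/2$, so $G$ has a minimizer $f\le n/2$. In the chosen line, $f+u_\ell\le n/2+\osc Z_i\le n-b$. Its last file $j$ thus lies wholly beyond $f+u_\ell$, and contributes $\rho_jw_j=m_j$ to $G(f)$. Moving it to the macro queue leaves $G(f)$ unchanged, and transmission then reduces $G(f)$ by $d$. This proves the claim.

Now take the last step which is not regular. There is one, since the initial idle step is not regular. Let $i$ be the index in force during that step, which therefore ends no later than $a_i$. At its end $q\le b$ and $n<2\osc Z_i+2b$. Since $W(p)\le q+\sum_\ell p_\ell n_\ell\le q+n$, at that moment $\Phi\le\phi(Z_i)+3b$. All later steps are regular, and their total duration is at least $t-a_i$. \qed

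The scheduler does not depend on the $Z_i$. We may therefore choose them after seeing the whole arrival sequence.

\noindent{\bf Proof of Theorem \ref{thm_path}}\\
Let $B\doteq\sup_{s\le t}B^\pi(s)$. Let coordinate $\ell$ of $U(s)\in\R^L$ be the macro time plus the pico $\ell$ time which $\pi$ will still spend on the files present at $s$. Then $0\le U\le B\one$. At each arrival $U$ increases by a cover of the new file, and between arrivals each coordinate decreases at rate at most 1.

Let $U_i$ be the value of $U$ just before file $i$ is admitted, and let $U_{k+1}=U(t)$. The vectors
\[
Z_i\doteq(B+t-a_i)\one-U_i
\]
satisfy the conditions of Lemma~\ref{lem_path}, and $\phi(Z_i)-(t-a_i)=\phi(B\one-U_i)\le3B$. This proves the first bound. If all delays are at most $F$ then $B\le F$. For the last bound, alter $\pi$ after time $t$ so that it delivers the remaining files, and use $B^\pi\le Q^\pi/\Rmin$ and \eqref{eqn_equiv}. \qed

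We next turn to random traffic.

\begin{theorem}
\label{thm_cap}
Under stationary traffic, $\limsup_tH(t)/t\le(\tau^*-1)^+$ almost surely. If $\tau^*<1$, then $H(t)$ is bounded above by a finite stationary process.

Under Poisson traffic with $\tau^*<1$, every file is delivered almost surely, the network is stable, and $\sup_t\E H(t)\le C/(1-\tau^*)$. If file lengths are also bounded away from zero, then $\sup_t\E N(t)\le C/(1-\tau^*)$.
\end{theorem}
{\bf Proof}\\
Give each file the cover of Lemma~\ref{lem_dual}(iii), and let $Z(s,t)$ be the sum of the covers of the files arriving in $[s,t]$. By Lemma~\ref{lem_path},
\begin{equation}
H(t)\le3b+\sup_{0\le s\le t}\big[\phi(Z(s,t))-(t-s)\big].
\label{eqn_loynes}
\end{equation}
The ergodic theorem gives $Z(s,t)=\tau^*(t-s)\one+o(t)$ uniformly in $0\le s\le t$, which proves the first assertion. Extending the supremum to all $s\le t$ gives a stationary process $M'(t)$. It is finite if $\tau^*<1$, because $\phi(Z(s,t))/(t-s)\to\tau^*$ as $s\to-\infty$.

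Now let the traffic be Poisson, with $\eps\doteq1-\tau^*>0$. The expression in the supremum is the largest of the $L^2$ processes $(3e_k-2e_\ell)\cdot Z(s,t)-(t-s)$. As a function of $t-s$, each is a compound Poisson process with drift, having bounded jumps and mean $-\eps$ per unit time. Its cumulant generating function is at most $-\eps\theta+C\theta^2$ for $0\le\theta\le1$. The maximal inequality for the exponential supermartingale with $\theta=c\eps$ gives
\begin{equation}
\Prob(M'(t)>x)\le L^2e^{-c\eps x}.
\label{eqn_tail}
\end{equation}
Hence $\E H(t)\le C/\eps$. At most $L+1$ files are partly sent, so if lengths are at least $D_{\min}$ then $N\le L+1+L\Rmax H/D_{\min}$. Delivery of every file, and stability with no lower bound on the lengths, are shown in Appendix~\ref{app_small}. \qed

\subsection{Converse}

Taking $p=p^*$ in \eqref{eqn_weak} gives, for every schedule,
\[
H^\pi(t)\ge\Big(\sum_{a_j\le t}c_j(p^*)-t\Big)^+ .
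\]
Thus $\liminf_tH^\pi(t)/t\ge(\tau^*-1)^+$. This is the converse of \cite{HLW}, and it shows that the midpoint scheduler has the least possible growth rate in overload. For Poisson traffic with $\tau^*=1$, the central limit theorem and \eqref{eqn_equiv} give $\E N^\pi(t)\ge c\sqrt t$ for large $t$. So Poisson traffic can be stabilized if and only if $\tau^*<1$.

The midpoint scheduler may keep a file of intermediate rate ratio waiting for a long time. In the setting of Theorem~\ref{thm_path}, long delays cannot be avoided.

\begin{theorem}
\label{thm_delay}
Let $L=2$, and suppose files with $w=1$ and any ratio in $[1/4,3/4]$ can arrive in either pico cell. For every deterministic causal scheduler and every integer $J\ge1$, there is a finite arrival sequence on which that scheduler has a delay above $J$, while some schedule has all delays at most 2.
\end{theorem}
{\bf Proof}\\
We use the fact that a bounded martingale can have large total variation, as in \cite{MZ}. Let $x_k$ be a simple random walk with step $\delta$, where $1/(4\delta)$ is an integer. It starts at $1/2$ and stops on reaching $1/4$ or $3/4$. Until it stops, round $k$ runs as follows, with time measured from the start of the round. All files have $w=1$.

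At time 0 a special file of ratio $x_k$ arrives in cell 1. At each of the times $0,\dots,J-1$, one file of ratio $3/4$ arrives in each cell. If $x_{k+1}=x_k+\delta$, the round ends at time $J+x_k$. Otherwise one more file of ratio $3/4$ arrives in cell 2 at time $J$, and the round ends at time $J+1$.

A clairvoyant schedule sends the special file first, by the macro BS in the former case and by pico 1 in the latter. The picos send the other files in order of arrival. All delays are then at most 2, and each round ends with the network empty.

Suppose the causal scheduler has delays at most $J$ on all these sequences. Let $Y_k\in[0,J]$ be the cost, at price $(x_k,1-x_k)$, of the files it carries into round $k$. Apply \eqref{eqn_weak} with this price up to time $J$, and with price $(x_{k+1},1-x_{k+1})$ afterwards. Arriving cost minus elapsed time is 0 in the former case and $\delta$ in the latter.

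At time $J$, before any extra arrival, only files of ratio $3/4$ remain. Their cost is affine in $x\in[1/4,3/4]$, and they do not depend on the step of the walk. The change of price therefore has mean effect zero. So each round increases $Y_k$ by at least $\delta/2$ in conditional mean. The mean number of rounds is $1/(16\delta^2)$, whence $J\ge1/(32\delta)$. This is false for small $\delta$. \qed

\section{Residual Work near Capacity}
\label{sec_ht}

In this section the traffic is Poisson. The type distribution is fixed, and hence so is $p^*$, while $\lambda$ increases to $1/g(p^*)$. Put
\[
\eps\doteq1-\tau^*,\qquad\sigma^2\doteq\lambda\E\big[c_1(p^*)^2\big].
\]
An M/G/1 queue with service times $c_j(p^*)$ has utilization $\tau^*$ and mean workload $\sigma^2/(2\eps)$. We use two conditions.

\begin{itemize}
\item[(A)] For some $\kappa>0$, $g(p^*)-g(p)\ge\kappa\|p-p^*\|_1^2$ for all $p\in\PP$.
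\item[(B)] For two picos, say $\ell=1,2$, we have $p^*_\ell>0$, files in $C_\ell$ with $\rho>p_\ell^*$ have positive probability, and the rate ratio in $C_\ell$ has a bounded density near $p^*_\ell$.
\end{itemize}

Both hold in the following case of the model of \cite{HLW}, where lengths are independent of locations. At least two picos have positive thresholds, the ratio density of each such pico is continuous and positive at its threshold, and the other picos are strictly underloaded. Indeed $g(p)$ is a constant plus $\sum_\ell g_\ell(p_\ell)$, where $g_k'(x)=\E[w;\,\ell=k,\rho>x]$. The derivatives $g_\ell'(p^*_\ell)$ share a value $\nu$ where $p_\ell^*>0$, and are smaller than $\nu$ elsewhere. Each term of
\[
g(p^*)-g(p)=\sum_\ell\big[g_\ell(p^*_\ell)-g_\ell(p_\ell)+\nu(p_\ell-p^*_\ell)\big]
\]
is then at least $c(p_\ell-p^*_\ell)^2$.

\begin{theorem}
\label{thm_ht}
(i) If (A) holds and $0<\eps\le1/2$, the midpoint scheduler satisfies
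\[
\sup_t\E H(t)\le\frac{\sigma^2}{2\eps}+C\log\frac1\eps .
\]
(ii) If (B) holds and $\eps>0$ is small enough, then almost surely every schedule $\pi$, clairvoyant or not, satisfies
\[
\liminf_{T\to\infty}\frac1T\int_0^TH^\pi(t)\,dt\ge\frac{\sigma^2}{2\eps}+c\log\frac1\eps .
\]
\end{theorem}

For comparison, consider the static scheduler of \cite{HLW} in the limit of short slots, with optimal pico time $f^*$. It runs separate M/G/1 queues, which remove cost at rates $s_0=1-f^*/\tau^*$ and $s_\ell=p^*_\ell f^*/\tau^*$. These rates sum to 1, and each queue with $s_\ell>0$ has utilization $\tau^*$. Let $\sigma_\ell^2$ be the part of $\sigma^2$ due to the files sent to BS $\ell$. The mean residual work is then at least $\sum_{\ell:s_\ell>0}\sigma_\ell^2/(2s_\ell\eps)$. This exceeds the optimal first term by a factor of at least $1/\max_\ell s_\ell$, which is $L+1$ when the rates are equal.

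\subsection{The Upper Bound}

The idea is to choose covers by solving the clearing LP on blocks of arrivals. Each block wastes $O(1)$ time, and the imbalance within it is of the order of the square root of its length. Short blocks are needed only where the supremum in Loynes' formula is nearly attained, and there are $O(1)$ such places at each dyadic scale.

Fix $t$ and measure time backwards, so that file $j$ has age $v_j=t-a_j$. Extend the Poisson process to all ages $v\ge0$, and put
\[
S(v)\doteq\sum_{v_j\le v}c_j(p^*)-v,\qquad M\doteq\sup_{v\ge0}S(v).
\]
For any covers $z_j$, with $Z(v)\doteq\sum_{v_j\le v}z_j$, Lemma~\ref{lem_path} gives
\begin{equation}
H(t)\le3b+\sup_{v\ge0}\,[\phi(Z(v))-v].
\label{eqn_rev}
\end{equation}

We use three standard facts about the M/G/1 queue \cite{Asmussen}. First, $\E M=\sigma^2/(2\eps)$. Second, the time $T_y$ at which $S$ first reaches $-y$ has mean $y/\eps$. Third, $\Prob(M\le x)=\eps\sum_{k\ge0}(1-\eps)^kF_e^{*k}(x)$, where $F_e$ is the equilibrium distribution of $c_1(p^*)$. Since $F_e$ does not depend on $\lambda$ and its renewal function grows linearly,
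\begin{equation}
\Prob(M\le x)\le C\eps(1+x).
\label{eqn_small}
\end{equation}

A \emph{block} is an interval $I=(\alpha,\alpha+|I|]$, where $|I|\in\{1,2,4,\dots\}$ and $\alpha\ge0$ is a multiple of $|I|$. We identify it with the set of files whose ages lie in it. Let $S_I$ be the increment of $S$ over $I$, and let $Z^I(v)$ be the sum of the covers $z^I_j$ of Lemma~\ref{lem_dual}(ii) over $\alpha<v_j\le v$. Define the nonnegative variables
\begin{gather*}
\Delta_I\doteq H_I-\sum_{j\in I}c_j(p^*),\qquad
P_I\doteq\sup_{\alpha\le v\le\alpha+|I|}\big[\phi(Z^I(v))-(v-\alpha)\big],\\
Y_I\doteq\sqrt{|I|}+P_I+\big|S_I+\eps|I|\big| .
\end{gather*}

\begin{lemma}
\label{lem_block}
If (A) holds and $0<\eps\le1/2$, then $\E\Delta_I^4\le C$ and $\E Y_I^4\le C|I|^2$ for every block $I$.
\end{lemma}
{\bf Proof}: See Appendix~\ref{app_block}.

\noindent{\bf Proof of Theorem \ref{thm_ht}(i)}\\
Call $I$ \emph{critical} if $S(\alpha)+P_I>M$. If $|I|\ge2$, let $\zeta_I$ be the sum of $\Delta$ over the two halves of $I$. If $|I|=1$, let $\zeta_I=P_I$. In both cases $\E\zeta_I^2\le C$ by Lemma~\ref{lem_block}. We first show that for each block length $d$,
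\begin{equation}
\sum_{|I|=d}\E[\zeta_I;\ I\text{ critical}]\le C .
\label{eqn_scale}
\end{equation}
If $I$ is critical, then
\[
\sup_{v\le\alpha}S(v)-S(\alpha)<Y_I
\quad\text{and}\quad
\sup_{v\ge\alpha+d}S(v)-S(\alpha+d)<P_I-S_I\le Y_I+\eps d .
\]
The two left hand sides and the contents of $I$ are mutually independent. Condition on the contents, with $Y_I=y\ge\sqrt d$. By time reversal the first event has probability $\Prob(T_y>\alpha)$. The sum of this over $\alpha=0,d,2d,\dots$ is at most $1+y/(\eps d)$. By \eqref{eqn_small}, the second event has probability at most
\[
\min\{1,\,C\eps y+C\eps^2d\}\le\min\{1,\,C'\eps y\},
\]
where we used $\min\{1,C\eps^2d\}\le\eps\sqrt{Cd}$. The product of the two bounds is at most $1+C'y^2/d$. Since $(\zeta_I,Y_I)$ has the same law for all blocks of length $d$, the sum in \eqref{eqn_scale} is at most $\E[\zeta_I(1+C'Y_I^2/d)]$. This is bounded, by the Cauchy--Schwarz inequality and Lemma~\ref{lem_block}.

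Let $T$ be the power of 2 in $[\eps^{-3},2\eps^{-3})$. Starting from $(0,T]$, keep halving every critical block of length at least 2. This yields a partition of $(0,T]$. Give the files of each part $I$ the covers $z^I_j$, and give files older than $T$ the covers of Lemma~\ref{lem_dual}(iii). Put
\[
\Lambda\doteq\Delta_{(0,T]}+\sum_{I\subseteq(0,T]\text{ critical}}\zeta_I .
\]
By \eqref{eqn_scale}, $\E\Lambda\le C\log(1/\eps)$. Moreover $\Lambda$ is at least the sum of $\Delta_I$ over all parts, plus the sum of $P_I$ over the critical parts, which have length 1.

Let $v$ lie in the part $I=(\alpha,\alpha+|I|]$. Each earlier part $I'$ adds $H_{I'}\one$ to $Z(v)$. Therefore
\[
\phi(Z(v))-v\le S(\alpha)+\sum_{I'\text{ earlier}}\Delta_{I'}+P_I\le M+\Lambda .
\]
Here we used $S(\alpha)+P_I\le M$ if $I$ is not critical, and $S(\alpha)\le M$ if it is. For $v>T$ we have in the same way $\phi(Z(v))-v\le S(T)+\Lambda+M'$, where $M'$ satisfies \eqref{eqn_tail}. Since $M\ge0$, \eqref{eqn_rev} gives
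\[
H(t)\le3b+M+\Lambda+(S(T)+M')^+ .
\]
Finally, $\bar S\doteq S(T)+\eps T$ has $\E\bar S^4\le CT^2$, and $\E M'^2\le C/\eps^2$. Hence
\begin{align*}
\E(S(T)+M')^+&\le\E(\bar S-\eps T/2)^++\E(M'-\eps T/2)^+\\
&\le\frac{8\,\E\bar S^4}{(\eps T)^3}+\frac{2\,\E M'^2}{\eps T}\le\frac{C}{\eps^3T}\le C .
\end{align*}
Taking expectations completes the proof. \qed

\subsection{The Lower Bound}

While the backlog is of order $y$, the demands on picos 1 and 2 have a fixed chance of drifting apart by more than the backlog can absorb. Every schedule then wastes a unit of time. This can happen once at each dyadic scale of a busy period.

\noindent{\bf Proof of Theorem \ref{thm_ht}(ii)}\\
Let $V(t)$ be the workload of the M/G/1 queue fed by the same arrivals, with service times $c_j(p^*)$. Its time average is $\sigma^2/(2\eps)$ almost surely. Put $X(t)\doteq K^\pi_t(p^*)-V(t)$, so that $H^\pi\ge V+X$. By \eqref{eqn_weak}, $X$ is nonnegative, and it is nondecreasing during each busy period of $V$.

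A \emph{scale} is a power of two $y\in[\eps^{-1/2},\eps^{-1}]$. For small $\eps$ the number of scales lies between $c\log(1/\eps)$ and $\eps^{-1/2}$. Let $\mu\doteq\min(p_1^*,p_2^*)$, and take $\eps$ so small that every scale exceeds $2b$ and $1/\mu$. Then $p^y\doteq p^*+(e_1-e_2)/y$ belongs to $\PP$, and the definition of cost gives
\begin{equation}
|K^\pi_t(p^y)-K^\pi_t(p^*)|\le K_t^\pi(p^*)/(\mu y).
\label{eqn_pert}
\end{equation}

In a given busy period, let $s$ be the first time that $V\ge y$, if there is one. The \emph{trial} at scale $y$ is the interval $(s,s+y^2]$. It \emph{succeeds} if
\[
\sup_{v\le y^2}\Big|\sum_{s<a_j\le s+v}c_j(p^*)-v\Big|<\frac y2
\quad\text{and}\quad
\sum_{s<a_j\le s+y^2}\big(c_j(p^y)-c_j(p^*)\big)>1+\frac6\mu .
\]
Success does not depend on $\pi$. During a successful trial $y/2<V<2y$, so successful trials at different scales are disjoint.

Consider a successful trial. If $X(s+y^2)>y$, then $X$ exceeds the number of scales for the rest of the busy period. Otherwise $K^\pi(p^*)\le3y$ at both ends of the trial. Applying \eqref{eqn_weak} at $p^y$, and \eqref{eqn_pert} at both ends, we get
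\[
X(s+y^2)-X(s)\ge\sum_{s<a_j\le s+y^2}\big(c_j(p^y)-c_j(p^*)\big)-\frac6\mu>1 .
\]
Thus, for every $\pi$, $X(t)$ is at least the number of successful trials completed so far in the current busy period. It remains to show that each scale contributes at least $c$ to the time average of this number.

First, a busy period reaches $y$ with probability at least $c/y$. Let $\gamma=2\eps/\sigma^2$. Since $e^x\ge1+x+x^2/2$ for $x\ge0$, the process $e^{\gamma V}$ is a submartingale during a busy period. Stopping it when $V$ leaves $(0,y)$ gives
\[
\Prob(\text{reach }y)\,\big(e^{\gamma(y+b)}-1\big)\ge\E e^{\gamma c_1(p^*)}-1\ge\gamma g(p^*).
\]
The claim follows because $\gamma(y+b)\le C$.

Second, a trial succeeds with probability at least $c$, uniformly over scales and small $\eps$. By the strong Markov property its arrivals form a fresh Poisson process. After rescaling time by $y^2$, the two conditions concern a planar compound Poisson process with drift. It has rate $\lambda y^2$ and jumps $(c_j(p^*),d^y_j)/y$, where $d^y_j\doteq y(c_j(p^y)-c_j(p^*))$. We have $|d^y_j|\le b$, and almost surely as $y\to\infty$,
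\[
d_j^y\to d_j\doteq w_j\big(I[\ell_j=1,\rho_j>p_1^*]-I[\ell_j=2,\rho_j>p^*_2]\big).
\]
The mean drifts of the two coordinates are $-\eps y\in[-1,0]$ and $\lambda y^2(g(p^y)-g(p^*))$. The latter is bounded, since by (B) the function $x\mapsto g(p^*+x(e_1-e_2))$ has a Lipschitz derivative near its maximum at 0.

By the functional central limit theorem, any sequence of pairs $(\eps,y)$ with $\eps\to0$ therefore has a subsequence along which the process converges to a Brownian motion with drift. Its covariance matrix is nonsingular, because $(c_j(p^*),d_j)$ is a positive multiple of each of $(p_1^*,1)$ and $(p_2^*,-1)$ with positive probability. Success corresponds to an open set of paths which has positive probability under any such Brownian motion. This gives the uniform lower bound.

Finally, after a successful trial the busy period lasts a further time of mean at least $y/(2\eps)$. Busy periods begin at rate $\lambda\eps$. By the renewal reward theorem, the contribution of scale $y$ is almost surely at least
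\[
\lambda\eps\cdot\frac cy\cdot c\cdot\frac y{2\eps},
\]
which is bounded away from zero. Summing over the scales completes the proof. \qed

\section{Conclusions}
\label{sec_conc}

Knowledge of the traffic is not needed to operate a HetNet at capacity. One comparison of rate ratios, made halfway along the longest pico queue, keeps the backlog bounded whenever any schedule can. For nondegenerate Poisson traffic it also pools the BSs into a single server, up to a logarithmic term which no schedule avoids.

We do not know whether the factor 3 in Theorem~\ref{thm_path} is the best possible. Our proof uses the ordering of each cell's files by one rate ratio, so it does not cover the on-off extension in \cite{HLW}. The least possible mean delay near capacity is also not determined here beyond its order.

\appendices

\section{Proof of Lemma \ref{lem_dual}}
\label{app_dual}

For $p\in\PP$ and $f\ge0$,
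\[
\int_0^\infty\min(r_\ell(x),p_\ell)\,dx\le p_\ell(f+u_\ell)+\int_{f+u_\ell}^\infty r_\ell(x)\,dx .
\]
Equality holds if $r_\ell(f+u_\ell)\le p_\ell\le r_\ell((f+u_\ell)-)$, with the convention $r_\ell(0-)=1$. Summing over $\ell$ gives $W(p)-p\cdot u\le G(f)$. At a minimizer $f$ of $G$,
\[
\sum_\ell r_\ell(f+u_\ell)\le1\le\sum_\ell r_\ell((f+u_\ell)-).
\]
If $f=0$, the second inequality holds because some $u_\ell$ is zero. Hence some $p\in\PP$ gives equality for every $\ell$, proving (i).

For (ii), let $I$ contain $k\ge1$ files. Let $q$ be the macro time of those in $C_0$, and form $r_\ell$ from the others as if all were waiting. Then $W(p)=\sum_jc_j(p)$. Take $u=0$, and let $f\le kb$ be the largest minimizer of $G$. Each $r_\ell$ is below 1 on $(f,\infty)$, so there it equals the rate ratio. Thus $G(f)$ is the time used when each pico sends the part of its line in $[0,f)$ and the macro BS sends the rest. Hence $H_I\le\max_pW(p)$. The reverse inequality holds because cost is removed at rate at most 1.

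In this solution, split files of equal ratio in a cell in equal proportions. Let $y_j,x_j$ be the macro and pico times of file $j$, so that $y_j+x_j\le b$. The required covers are
\[
z^I_j=y_j\one+x_je_{\ell_j}+\frac1k\Big(f\one-\sum_{i\in I}x_ie_{\ell_i}\Big).
\]
The proof of (iii) is the same, with sums replaced by $\lambda\E$ and $k$ by $\lambda$. Now $r_\ell$ is the decreasing rearrangement of $\min(1,\rho)$ under the measure $\lambda w\,d\Prob$ on the types in $C_\ell$. \qed

\section{Completion of the Proof of Theorem \ref{thm_cap}}
\label{app_small}

Here $\lambda$ is fixed, and constants may depend on it. Condition on the history up to time $s$. Let $A$ be the number of arrivals in $(s,s+T]$, and let $Z$ be the sum of their covers from Lemma~\ref{lem_dual}(iii).

Repeat the proof of Lemma~\ref{lem_path} on this interval. A pico step already in progress at time $s$ lasts at most $b$ and does not increase $\Phi$. Either all the other steps are regular, or there is a last one which is not. Hence
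\[
h(s+T)\le\max\{h(s)+b+\max Z-T,\ 3b+M'\},
\]
where $M'$ depends only on the new arrivals and satisfies \eqref{eqn_tail}.

Choose $\theta>0$ so small that $\E e^{2\theta M'}$ is bounded uniformly in $T$, and $\E e^{\theta(\max Z-T)}\to0$ as $T\to\infty$. For large $T$ we then have
\begin{equation}
\E e^{\theta h(s+T)}\le\tfrac12e^{\theta h(s)}+C_1,
\label{eqn_drift}
\end{equation}
with $C_1$ independent of $T$. Define $h_0$ by $e^{\theta h_0}=4C_1+4$, and fix such a $T$ with $T\ge L\Rmax h_0/\Rmin$. Put
\[
\Psi(s)\doteq e^{\theta h(s)}+(C_1+1)e^{\lambda T}.
\]

Let $\mathcal E$ be the event that $h(s)\le h_0$ and $A=0$. A nonempty network sends at least $\Rmin$ bits per unit time, so on $\mathcal E$ it is empty at time $s+T$. Treating the cases $h(s)\le h_0$ and $h(s)>h_0$ separately in \eqref{eqn_drift} gives
\[
\E[\Psi(s+T);\mathcal E^c]\le\Psi(s)-\tfrac14e^{\theta h(s)}-1\le\beta\Psi(s)
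\]
for a constant $\beta<1$. Iterating shows that, from any state, the network empties almost surely. So every file is delivered.

Also $N(s+T)\le N(s)I[\mathcal E^c]+A$, and $\E[A\Psi(s+T)]\le C\Psi(s)$ by the Cauchy--Schwarz inequality. Therefore
\[
\E[N(s+T)\Psi(s+T)]\le\beta N(s)\Psi(s)+C\Psi(s).
\]
By \eqref{eqn_drift}, the unconditional means $\E\Psi(kT)$ are bounded in $k$. So are the means $\E[N(kT)\Psi(kT)]$, by the last display. Since $\Psi\ge1$, and at most $\lambda T$ files arrive on average between multiples of $T$, we conclude that $\sup_t\E N(t)<\infty$. \qed

\section{Proof of Lemma \ref{lem_block}}
\label{app_block}

The bound on $\Delta_I$ sets a linear fluctuation against a quadratic loss, an argument familiar from online linear programming \cite{Bray}. Let $\xi_\ell(x)$ be the sum of $w_j$ over the files of $I$ in $C_\ell$ with $\rho_j>x$, minus its mean. As $x$ decreases this is a martingale, and its final value is a centred compound Poisson variable with bounded jumps. By Doob's inequality, $\Gamma\doteq\max_\ell\sup_x|\xi_\ell(x)|$ satisfies $\E\Gamma^8\le C|I|^4$. With $\delta=\|p-p^*\|_1$, condition (A) gives
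\begin{align*}
\sum_{j\in I}\big(c_j(p)-c_j(p^*)\big)&=\lambda|I|\big(g(p)-g(p^*)\big)+\sum_\ell\int_{p^*_\ell}^{p_\ell}\xi_\ell(x)\,dx\\
&\le-\lambda\kappa|I|\delta^2+\Gamma\delta\ \le\ \frac{\Gamma^2}{4\lambda\kappa|I|}.
\end{align*}
Maximizing over $p$, and using $\lambda\ge1/(2g(p^*))$, we obtain $\E\Delta_I^4\le C$.

Next condition on the number $k$ of files in $I$ and on their types. This fixes the covers $z^I_j$, while the positions $U_j=(v_j-\alpha)/|I|$ are independent and uniform on $(0,1)$. For $0\le x\le1$,
\[
Z^I(\alpha+x|I|)=xH_I\one+\eta(x),\qquad\eta(x)\doteq\sum_jz^I_j\big(I[U_j\le x]-x\big).
\]
The process $\eta(x)/(1-x)$ is a martingale on $[0,1/2]$. Doob's inequality there, and the symmetric argument on $[1/2,1]$, show that $\Gamma'\doteq\sup_x\|\eta(x)\|_\infty$ has conditional fourth moment at most $Ck^2$. Hence $\E\Gamma'^4\le C|I|^2$. Finally,
\[
P_I\le(H_I-|I|)^++5\Gamma'\le\Delta_I+\big|S_I+\eps|I|\big|+5\Gamma' .
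\]
The variable $S_I+\eps|I|$ is centred compound Poisson, with fourth moment at most $C|I|^2$. The bound on $Y_I$ follows. \qed

\end{document}
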